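\documentclass[10pt]{article}
\usepackage[textheight=23cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\Om}{\bar{\Omega}}
\newcommand{\dW}{\mathbf{d}}

\title{A short proof of the existence of mild solutions for deterministic
mean field games of controls with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graber and Mayorga proved that a first-order mean field game of controls,
with states confined to a smooth bounded domain and a Lagrangian $l$
satisfying $c^{-1}I_d\leq D^2_{vv}l\leq cI_d$, has a mild solution when the
Lipschitz constant $c_1$ of the costs in the measure variable is small.
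We give a short proof under their regularity and growth hypotheses.
Accelerations are bounded through the first-order condition at a single node
of a time-discrete minimizer, in place of penalization and the maximum
principle. The fixed-point argument needs no approximation of constrained
trajectories. Whenever $cc_1<1$, the proof yields an equilibrium whose paths
have Lipschitz velocities and are optimal among all admissible paths.
An example shows that this can fail when $cc_1=1$.
\end{abstract}

\tableofcontents

\section{Introduction}

A mean field game \cite{LL07,HMC06} models a continuum of players, each of
whom responds to the distribution of the others. In a deterministic game
\emph{of controls} with state constraints, a player at position $a$ at time
$t$ minimizes
\begin{equation}\label{eq:cost}
J_t[x;\nu]:=\int_t^T l(s,x(s),\dot x(s),\nu_s)\,ds+l_T(x(T),\nu_T)
\end{equation}
over the \emph{admissible} paths, namely the $x\in AC([t,T];\Om)$ with
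$x(t)=a$. Here $\Omega\subset\R^d$ is a bounded domain and $\nu_s$ is the
joint law of positions and velocities at time $s$. An equilibrium is a
probability measure on paths which is concentrated on minimizers for the
flow $\nu$ that it generates.

For costs that depend on the law of the positions alone, Cannarsa and Capuani
\cite{CC18} constructed equilibria by Kakutani's theorem, and called the
resulting value function and flow of measures a \emph{mild solution}.
Cannarsa, Capuani and Cardaliaguet \cite{CCC18} then showed that constrained
minimizers are $C^{1,1}$. Bonnans, Gianatti and Pfeiffer \cite{BGP21} treated
constrained games in which the controls interact through a price. For a
general Lipschitz dependence on the joint law, existence is due to Graber and
Mayorga \cite{GM26}. The difficulty is that compactness now requires a bound
on accelerations, and this bound has to be inherited by the best responses.
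The purpose of this note is to prove their theorem in a simpler way.

\subsection*{Main results}

Let $\Omega$ have $C^2$ boundary and let $l$, $l_T$ satisfy the hypotheses of
\cite{GM26}, which are listed in Section \ref{sec:hyp}. In particular,
$c^{-1}I_d\leq D^2_{vv}l\leq cI_d$, and $l$, $D_vl$, $l_T$ are $c_1$-Lipschitz
in the measure. For $K=(K_1,K_2)$, let $\Gamma^K$ be the class of paths in
$\Om$ with speed at most $K_1$ and acceleration at most $K_2$. In the
definition of \cite{GM26}, the equilibrium behind a mild solution is a measure
on $\Gamma^K$, and optimality is tested within $\Gamma^K$. We call the
equilibrium \emph{unrestricted} if its paths are optimal among all admissible
paths. We prove the following (Theorem \ref{thm:main}).
\begin{quote}\itshape
(a) For every $K$, every $c_1$ and every initial distribution
$m_0\in\PP(\Om)$, there is a mild solution with optimality tested within
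$\Gamma^K$.

(b) If $cc_1\leq\theta<1$, its equilibrium can be chosen unrestricted as soon
as $K_1$ and $K_2$ exceed bounds that depend only on $\theta$, $T$, $\Omega$
and the constants of the hypotheses other than $c_1$.
\end{quote}
The main theorem of \cite{GM26}, Theorem 4.10 there, is statement (a) for a
$C^3$ domain, one particular $K$, and $c_1\leq\bar c:=1/(K_1+K_2)$. Much of
its substance lies in the further fact that the equilibrium is unrestricted
\cite[Lemma 4.2]{GM26}. Statement (b) recovers this, with our own value of
$K$, for a larger range of $c_1$: the constants $K_1,K_2$ of
\cite[Corollary 3.5]{GM26} are at least $c$, so $\theta=\frac12$ already
covers every $c_1\leq\bar c$.

The introduction of \cite{GM26} asks whether the smallness condition, which
comes there from a cubic estimate, can be made linear. Statement (b) shows
that it can. The condition $cc_1<1$ involves neither $T$ nor $\Omega$, and it
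is of the contraction type used for games without constraints
\cite{GV16,LLLM26}. It cannot be weakened to $cc_1\leq1$
(Proposition \ref{prop:sharp}).

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:estimates} proves
one inequality for discrete minimizers (Lemma \ref{lem:node}) and deduces from
it a compact class of paths that contains best responses to its own flows
(Proposition \ref{prop:tame}). Section \ref{sec:existence} contains the fixed
point (Lemma \ref{lem:fixed}), the continuity of the value function
(Lemma \ref{lem:value}) and the theorem.

\subsection*{Contrast with previous works}

The proof in \cite{GM26} is the only earlier one that we know. We keep its
plan, which is to find a compact invariant class and apply Kakutani's theorem,
and we change both steps.

For the first step, \cite{GM26} extends the data to $\R^d$, passes to the
Hamiltonian, and reworks the proof of \cite{CCC18} while tracking constants.
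That proof penalizes the constraint, applies a nonsmooth maximum principle,
bounds the adjoint arc, and shows that the penalization is exact. We minimize
a Riemann sum instead, and differentiate it with respect to one node. The
reaction of the boundary is eliminated by completing a square, so it never has
to be estimated. This gives \emph{one} regular minimizer from each initial
point, which is all that existence requires. We do not reprove the adjoint
equations, the regularity of every minimizer, or the separate uniqueness
theorem of \cite{GM26}.

For the second step, \cite{CC18,GM26} prove that optimal paths are stable under
changes of the initial point, by translating competitors and projecting them
back onto $\Om$. We minimize the \emph{average} cost over the measures with
initial distribution $m_0$. The competitors then form a fixed set, and the
graph of the best response is closed by continuity alone.

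These devices have precedents. Finite differences in the calculus of
variations go back to Euler. Imposing a constraint only at the nodes is the
idea of Moreau's catching-up scheme \cite{Mor77}, and Bernicot and Venel
\cite{BV10} use time stepping with an exterior ball condition for second-order
differential inclusions. Gianatti, Mierez and Silva \cite{GMS26} discretize
constrained games on quasiconvex domains, with velocities in a prescribed
compact set and interaction through positions only. Equilibria as measures
with a fixed marginal are due to Mas-Colell \cite{Mas84}, and their
description through an averaged cost is familiar in the theory of
Cournot--Nash equilibria; see e.g.\ \cite{BC14,MMP25} for that theory.
Finally, Lemma \ref{lem:value} is the time-delay argument from the proof of
\cite[Theorem 4.10]{GM26}, arranged to treat time and space together.

\section{Preliminaries}\label{sec:prelim}

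\subsection{Notation and hypotheses}\label{sec:hyp}

For a complete separable metric space $Y$, we write $\PP(Y)$ for the Borel
probability measures with finite first moment, and $\dW$ for the
1-Wasserstein distance. If $Y$ is compact, so is $\PP(Y)$, and $\dW$ metrizes
the weak-$\star$ topology.

Fix $T>0$, a bounded connected open set $\Omega\subset\R^d$ of class $C^2$,
and a bounded open set $X\supset\Om$. Give $M:=\Om\times\R^d$ the Euclidean
distance. The running cost $l:[0,T]\times X\times\R^d\times\PP(M)\to\R$ and the
terminal cost $l_T:X\times\PP(M)\to\R$ satisfy the following.
\begin{itemize}
\item[(L-i)] $l$, $D_xl$ and $D_vl$ are continuous, and
$|l|+|D_xl|+|D_vl|\leq n_1$ at $v=0$.
\item[(L-ii)] (a) $D_vl$ is $C^1$ in $(t,x,v)$, with
$c^{-1}I_d\leq D^2_{vv}l\leq cI_d$ and $|D^2_{xv}l|\leq k_1(1+|v|)$, where
$c>1$.

(b) $l$ and $D_vl$ are $c_1$-Lipschitz in $\nu$.
\item[(L-iii)] $l$ and $D_vl$ are Lipschitz in $t$, with constants
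$\kappa_1(1+|v|^2)$ and $\kappa_1(1+|v|)$ respectively.
\item[(T-i)] $l_T$ is $C^1$ in $x$, and $l_T$, $D_xl_T$ are bounded.
\item[(T-ii)] $l_T$ and $D_xl_T$ are $c_1$-Lipschitz in $\nu$.
\end{itemize}
A constant is called \emph{structural} if it is determined by $T$, $\Omega$,
$n_1$, $c$, $k_1$, $\kappa_1$ and the bounds in (T-i). It does not depend on
$c_1$. There is a structural $C_0$ such that
\begin{equation}\label{eq:growth}
\frac{|v|^2}{4c}-C_0\leq l\leq C_0(1+|v|^2),\qquad |D_xl|\leq C_0(1+|v|^2).
\end{equation}
The bounds on $l$ follow from Taylor's formula in $v$. For the last one,
differentiate $l(v)=l(0)+\int_0^1D_vl(\tau v)\cdot v\,d\tau$ in $x$.
A path at rest costs at most $n_1T+\|l_T\|_\infty$. By \eqref{eq:growth}, any
path on $[t,T]$ which costs no more than resting therefore satisfies
\begin{equation}\label{eq:energy}
\int_t^T|\dot x|^2\,ds\leq R:=4c\big[(n_1+C_0)T+2\|l_T\|_\infty\big].
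\end{equation}

We use two standard properties of bounded $C^2$ domains. With $n$ the outer
unit normal, there is a constant $A=A(\Omega)$ such that:
\begin{itemize}
\item[(G1)] $n(a)\cdot(b-a)\leq A|b-a|^2$ for all $a\in\partial\Omega$ and
$b\in\Om$;
\item[(G2)] any $a,b\in\Om$ are joined in $\Om$ by a curve of length at most
$A|b-a|$.
\end{itemize}
The first is the uniform exterior ball condition $|b-a-\rho n(a)|\geq\rho$,
squared. The second holds locally by flattening the boundary, and then
globally by compactness and connectedness. By (G2), a bound on an
$x$-derivative gives a Lipschitz bound on $\Om$, at the cost of a factor $A$.

\subsection{Spaces of paths}

For $K=(K_1,K_2)\in(0,\infty)^2$, let
\[
\Gamma^K:=\big\{\gamma=(x,\dot x)\ \big|\ x\in C^1([0,T];\Om),\
|\dot x|\leq K_1,\ \mathrm{Lip}(\dot x)\leq K_2\big\}.
\]
This set is compact in the uniform metric, by the Arzel\`a--Ascoli theorem.
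Put $e_t(\gamma):=\gamma(t)$ and $\pi(\gamma):=x(0)$. For $m_0\in\PP(\Om)$ and
closed $S\subset\Gamma^K$, let
$\PP_{m_0}(S):=\{\eta\in\PP(S)\mid\pi_\#\eta=m_0\}$. The flow generated by
$\eta$ is $\nu^\eta_t:=(e_t)_\#\eta$. The coupling $(e_s,e_t)_\#\eta$ gives
\begin{equation}\label{eq:coupling}
\dW(\nu^\eta_s,\nu^\eta_t)\leq\int|\gamma(s)-\gamma(t)|\,\eta(d\gamma),
\end{equation}
so $\nu^\eta$ is Lipschitz in time.

\subsection{Two general theorems}

Besides textbook real analysis, we rely only on the following.

\medskip\noindent
\textbf{Kakutani--Fan--Glicksberg theorem} \cite[17.55]{AB06}.
\emph{A set-valued map from a nonempty compact convex subset of a locally
convex Hausdorff space into itself has a fixed point, provided its graph is
closed and its values are nonempty and convex.}

\medskip\noindent
\textbf{Borel selection of minimizers} (a case of
\cite[Proposition 7.33]{BS78}).
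\emph{Let $\pi:S\to Y$ be a continuous surjection between compact metric
spaces and let $\varphi:S\to\R$ be continuous. There is a Borel map
$\beta:Y\to S$ such that, for every $a\in Y$, the point $\beta(a)$ lies in
$\pi^{-1}(a)$ and minimizes $\varphi$ on that set.}

\section{Estimates and the condition \texorpdfstring{$cc_1<1$}{c c1 < 1}}
\label{sec:estimates}

Throughout this section, $x_0\in\Om$ and a continuous path
$\nu:[0,T]\to\PP(M)$ are fixed.

\subsection{The discrete problem}

For $N\geq2$, let $h:=T/N$, $t_i:=ih$ and $f_i(x,v):=l(t_i,x,v,\nu_{t_i})$.
Define
\[
J^N(x_1,\dots,x_N):=h\sum_{i=0}^{N-1}f_i(x_i,v_i)+l_T(x_N,\nu_T),
\qquad v_i:=\frac{x_{i+1}-x_i}{h}.
\]
This continuous function has a minimizer on the compact set $\Om^N$. Only the
nodes are constrained; the segments between them may leave $\Om$.

\begin{lemma}\label{lem:node}
There is a structural constant $C_*$ such that every minimizer of $J^N$ on
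$\Om^N$ satisfies $h\sum_i|v_i|^2\leq R$ and, with $z_i:=(x_i,v_i)$ and
$0<i<N$,
\begin{equation}\label{eq:key}
|z_i-z_{i-1}|\leq cc_1\,\dW(\nu_{t_i},\nu_{t_{i-1}})+C_*\varepsilon_i,
\qquad \varepsilon_i:=h\big(1+|v_{i-1}|^2+|v_i|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows, as \eqref{eq:energy} did, by comparison with
$(x_0,\dots,x_0)$. Fix $0<i<N$, and set $w:=v_i-v_{i-1}$ and
\[
\zeta:=-D_{x_i}J^N=D_vf_i(z_i)-D_vf_{i-1}(z_{i-1})-hD_xf_i(z_i).
\]
When the other nodes are frozen, $x_i$ minimizes $J^N$ over $\Om$. Hence
either $\zeta=0$, or $x_i\in\partial\Omega$ and $\zeta=|\zeta|\,n(x_i)$. In
both cases, by (G1),
$\zeta\cdot(x_{i\pm1}-x_i)\leq A|\zeta|\,|x_{i\pm1}-x_i|^2$. Adding these two
inequalities and dividing by $h$, we get
\begin{equation}\label{eq:normal}
\zeta\cdot w\leq A\varepsilon_i|\zeta|.
\end{equation}

Next, write $\zeta=Bw+r$, where
\begin{align*}
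B&:=\int_0^1D^2_{vv}f_i(x_i,v_{i-1}+\tau w)\,d\tau,\\
r&:=D_vf_i(x_i,v_{i-1})-D_vf_{i-1}(x_{i-1},v_{i-1})-hD_xf_i(z_i).
\end{align*}
To bound $r$, change the measure, the time and the position in turn, using
(L-ii), (L-iii) and (G2), and apply \eqref{eq:growth} to the last term:
\begin{align}
|r|&\leq c_1\dW(\nu_{t_i},\nu_{t_{i-1}})
+h(1+|v_{i-1}|)\big(\kappa_1+Ak_1|v_{i-1}|\big)+hC_0(1+|v_i|^2)\notag\\
&\leq c_1\dW(\nu_{t_i},\nu_{t_{i-1}})+C\varepsilon_i,\label{eq:rest}
\end{align}
with $C$ structural. The symmetric matrices $B$ and $B^{-1}$ both lie between
$c^{-1}I_d$ and $cI_d$. Since $r=\zeta-Bw$, inequality \eqref{eq:normal} gives
\begin{align*}
c|r|^2\geq B^{-1}r\cdot r
&=Bw\cdot w-2\,\zeta\cdot w+B^{-1}\zeta\cdot\zeta\\
&\geq\frac{|w|^2}{c}-2A\varepsilon_i|\zeta|+\frac{|\zeta|^2}{c}
\ \geq\ \frac{|w|^2}{c}-cA^2\varepsilon_i^2 .
\end{align*}
Thus $|w|\leq c|r|+cA\varepsilon_i$. Together with \eqref{eq:rest} and
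$|x_i-x_{i-1}|=h|v_{i-1}|\leq\varepsilon_i$, this proves \eqref{eq:key} with
$C_*:=1+c(C+A)$.
\end{proof}

\subsection{An invariant class of paths}

Suppose that $cc_1\leq\theta<1$, and define
\begin{equation}\label{eq:constants}
L:=\frac{C_*(T+2R)}{1-\theta},\qquad
K_1^*:=\sqrt{R/T}+L,\qquad
K_2^*:=\frac{C_*\big(1+2(K_1^*)^2\big)}{1-\theta}.
\end{equation}
Call a path from $[0,T]$ into a metric space \emph{tame} if its length is at
most $L$ and its Lipschitz constant is at most $K_2^*$. Uniform limits of tame
paths are tame. With $K^*:=(K_1^*,K_2^*)$, the set
\[
S_\theta:=\{\gamma\in\Gamma^{K^*}\mid\gamma:[0,T]\to\R^{2d}\text{ is tame}\}
\]
is therefore closed. It contains the paths at rest $\gamma\equiv(a,0)$,
$a\in\Om$.

\begin{prop}\label{prop:tame}
If $cc_1\leq\theta<1$ and $\nu$ is tame, then $J_0[\,\cdot\,;\nu]$ has a
minimizer $x$ among all admissible paths from $x_0$ such that
$(x,\dot x)\in S_\theta$.
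\end{prop}

\begin{proof}
\textit{Step 1 (bounds).} Take a minimizer of $J^N$. Since
$\sum_i\varepsilon_i\leq T+2R$, summing \eqref{eq:key} gives
\[
\sum_{i=1}^{N-1}|z_i-z_{i-1}|\leq\theta L+C_*(T+2R)=L.
\]
At least one index $j$ has $|v_j|^2\leq R/T$, so $|v_i|\leq K_1^*$ for all
$i$. Returning to \eqref{eq:key}, we find
\[
|z_i-z_{i-1}|\leq h\big[\theta K_2^*+C_*\big(1+2(K_1^*)^2\big)\big]=hK_2^*.
\]

\textit{Step 2 (limit).} Let $\gamma^N$ be the piecewise affine path with
$\gamma^N(t_i)=z_i$ for $i<N$, constant on $[t_{N-1},T]$. By Step 1 these
paths are tame and uniformly bounded. Along a subsequence they converge
uniformly to a tame path $\gamma=(x,u)$. The step functions equal to $z_i$ on
$[t_i,t_{i+1})$ are within $hK_2^*$ of $\gamma^N$, so they have the same
uniform limit. It follows that $x$ takes values in $\Om$ and
$|u|\leq K_1^*$. The identities $x_i=x_0+h\sum_{j<i}v_j$ give
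$x(t)=x_0+\int_0^tu\,ds$ and $x_N\to x(T)$. Hence $\gamma\in S_\theta$. By
continuity of the costs, $\min J^N\to J_0[x;\nu]$ along the subsequence.

\textit{Step 3 (optimality).} Let $y$ be an admissible path from $x_0$ with
finite cost, so that $\dot y\in L^2$ by \eqref{eq:growth}. Its nodes $y(t_i)$
lie in $\Om$, whence
\[
\min J^N\leq J^N\big(y(t_1),\dots,y(t_N)\big).
\]
The discrete velocities on the right are the averages of $\dot y$ over the
intervals $[t_i,t_{i+1})$. As step functions, they converge to $\dot y$ almost
everywhere and in $L^2$. The function $(t,x,v)\mapsto l(t,x,v,\nu_t)$ is
continuous and bounded in absolute value by $C_0(1+|v|^2)$. By Vitali's
convergence theorem, the right-hand side tends to $J_0[y;\nu]$. Therefore
$J_0[x;\nu]\leq J_0[y;\nu]$.
\end{proof}

\section{Mild solutions and their existence}\label{sec:existence}

Fix $m_0\in\PP(\Om)$. For $\gamma=(x,\dot x)\in\Gamma^K$ and
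$\eta\in\PP(\Gamma^K)$, write $I(\gamma,\eta):=J_0[x;\nu^\eta]$. Apart from
the word ``unrestricted'', the following are Definitions 4.1 and 4.9 of
\cite{GM26}, with $K$ left as a parameter.

\begin{defn}\label{def:mild}
A measure $\eta\in\PP_{m_0}(\Gamma^K)$ is an \emph{equilibrium of class $K$}
if $\eta$-a.e.\ $\gamma$ minimizes $I(\cdot,\eta)$ among the elements of
$\Gamma^K$ with initial position $\pi(\gamma)$. It is \emph{unrestricted} if,
for $\eta$-a.e.\ $(x,\dot x)$, the path $x$ minimizes
$J_0[\,\cdot\,;\nu^\eta]$ among all admissible paths from $x(0)$.

A pair $(V,\sigma)\in C([0,T]\times\Om)\times C([0,T];\PP(\Om))$ is a
\emph{mild solution of class $K$} if there is an equilibrium $\eta$ of class
$K$ such that $\sigma_t$ is the position marginal of $\nu^\eta_t$ for every
$t$ (so that $\sigma_0=m_0$) and
\begin{equation}\label{eq:value}
V(t,a)=\inf\big\{J_t[y;\nu^\eta]\ \big|\ y\in AC([t,T];\Om),\ y(t)=a\big\}.
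\end{equation}
\end{defn}

\subsection{The fixed point}

\begin{lemma}\label{lem:fixed}
Let $S\subset\Gamma^K$ be closed and contain the paths at rest. There is
$\eta\in\PP_{m_0}(S)$ such that $\eta$-a.e.\ $\gamma$ minimizes
$I(\cdot,\eta)$ among the elements of $S$ with initial position $\pi(\gamma)$.
\end{lemma}

\begin{proof}
The set $\PP_{m_0}(S)$ is convex and weak-$\star$ compact in $C(S)'$. It
contains the image of $m_0$ under $a\mapsto(a,0)$. The function $I$ is
continuous in $\gamma$. Since each $e_t$ is 1-Lipschitz, (L-ii)(b) and (T-ii)
show that $I$ is Lipschitz in $\eta$ with constant $c_1(T+1)$. Hence
\[
F(\mu,\eta):=\int_SI(\gamma,\eta)\,\mu(d\gamma)
\]
is jointly continuous, and it is affine in $\mu$. Let $E(\eta)$ be the set of
minimizers of $F(\cdot,\eta)$ on $\PP_{m_0}(S)$. It is nonempty and convex.
The graph of $E$ is closed, because it is defined by the closed conditions
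$F(\mu,\eta)\leq F(\mu',\eta)$, $\mu'\in\PP_{m_0}(S)$. The
Kakutani--Fan--Glicksberg theorem gives $\eta\in E(\eta)$.

Choose a Borel map $\beta:\Om\to S$ such that $\beta(a)$ minimizes
$I(\cdot,\eta)$ on $S\cap\pi^{-1}(a)$. Then $\beta_\#m_0\in\PP_{m_0}(S)$, so
\[
\int_S\big[I(\gamma,\eta)-I(\beta(\pi(\gamma)),\eta)\big]\,\eta(d\gamma)
=F(\eta,\eta)-F(\beta_\#m_0,\eta)\leq0.
\]
The integrand is nonnegative, so it vanishes $\eta$-almost everywhere.
\end{proof}

\subsection{The value function and the existence theorem}

\begin{lemma}\label{lem:value}
For every $\eta\in\PP(\Gamma^K)$, the function $V$ in \eqref{eq:value} is
finite and continuous on $[0,T]\times\Om$.
\end{lemma}

\begin{proof}
Finiteness follows from \eqref{eq:growth} and (T-i). Put
$g:=l_T(\cdot,\nu^\eta_T)$ and $f(s,x,v):=l(s,x,v,\nu^\eta_s)$, and set
$f(s,\cdot,\cdot):=f(0,\cdot,\cdot)$ for $s<0$. In this proof, $C$ may depend
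on $c_1$ and $K$. The function $g$ is Lipschitz on $\Om$. By (L-ii)(b),
(L-iii) and \eqref{eq:coupling}, $f$ is Lipschitz in $s$ with constant
$C(1+|v|^2)$.

Take $(t,a)$ and $(t',a')$ with $\delta:=|t-t'|+A|a-a'|\leq1$. Let $y$ be
admissible for $V(t,a)$ and cost no more than resting. By (G2), we can extend
$y$ to the times before $t$, within $\Om$ and with speed at most $1$, so that
$y(s)=a'$ for $s\leq t-A|a-a'|$. By \eqref{eq:energy},
$\int_{-\infty}^T|\dot y|^2ds\leq R+1$, and so
$|y(T)-y(T-\delta)|\leq C\sqrt\delta$. Moreover,
\[
t-2\delta\leq t'-\delta\leq t-A|a-a'|.
\]
The delayed path $s\mapsto y(s-\delta)$ is thus admissible for $V(t',a')$, and
\begin{align*}
V(t',a')&\leq\int_{t'-\delta}^{T-\delta}f(s+\delta,y,\dot y)\,ds
+g(y(T-\delta))\\
&\leq\int_{t'-\delta}^{T-\delta}f(s,y,\dot y)\,ds+g(y(T))+C\sqrt\delta\\
&=J_t[y;\nu^\eta]+\int_{t'-\delta}^{t}f(s,y,\dot y)\,ds
-\int_{T-\delta}^{T}f(s,y,\dot y)\,ds+C\sqrt\delta.
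\end{align*}
In the last line, by \eqref{eq:growth}, the first integral is at most
$4C_0\delta$ and the second is at least $-C_0\delta$. Taking the infimum over
$y$, and then exchanging the two points, we obtain
$|V(t',a')-V(t,a)|\leq C\sqrt\delta$.
\end{proof}

\begin{thm}[Existence of mild solutions]\label{thm:main}
Assume the hypotheses of Section \ref{sec:hyp}, and let $m_0\in\PP(\Om)$.
\begin{itemize}
\item[(a)] For every $K\in(0,\infty)^2$ there is a mild solution of class $K$.
\item[(b)] Suppose that $cc_1\leq\theta<1$, and let $K^*$ be given by
\eqref{eq:constants}; it depends only on $\theta$ and structural constants.
If $K_1\geq K_1^*$ and $K_2\geq K_2^*$, there is a mild solution of class $K$
whose equilibrium is unrestricted.
\end{itemize}
\end{thm}

\begin{proof}
For (a), Lemma \ref{lem:fixed} with $S=\Gamma^K$ gives an equilibrium $\eta$
of class $K$.

For (b), let $\eta$ be given by Lemma \ref{lem:fixed} with
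$S=S_\theta\subset\Gamma^K$. By \eqref{eq:coupling}, $\nu^\eta$ is
$K_2^*$-Lipschitz. Summing \eqref{eq:coupling} over a partition of $[0,T]$
shows that $\nu^\eta$ has length at most $L$. Thus $\nu^\eta$ is tame. By
Proposition \ref{prop:tame}, from each initial position the least cost in
$S_\theta$ equals the least cost among all admissible paths. Hence
$\eta$-almost every path is optimal among all admissible paths, and in
particular among those of $\Gamma^K$. So $\eta$ is an unrestricted equilibrium
of class $K$.

In both cases, define $(V,\sigma)$ from $\eta$ as in Definition
\ref{def:mild}. Then $\sigma$ is continuous by \eqref{eq:coupling}, and $V$ is
continuous by Lemma \ref{lem:value}.
\end{proof}

\subsection{Sharpness of the condition}

The following example is not needed for the theorem. It shows that (b) is false
for $\theta=1$, and that the equilibria of (a) need not be unrestricted.

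\begin{prop}\label{prop:sharp}
For every $c>1$ there are data satisfying the hypotheses with $c_1=1/c$, and
an initial distribution, for which no equilibrium of any class $K$ is
unrestricted.
\end{prop}

\begin{proof}
Take $d=1$, $T=1$, $\Omega=(-1,1)$, $m_0=\delta_0$ and $l_T=0$. Choose
$\phi\in C_c^\infty(\R)$ with $|\phi|\leq1$, $|\phi'|\leq1$ and $\phi(v)=v$ for
$|v|\leq\frac12$. Choose $\alpha\in(0,\frac14]$ with
$1+2\alpha\|\phi''\|_\infty\leq c^2$. Define $G$ by $G''=1+\alpha|\phi''|$ and
$G(0)=G'(0)=0$. Let $\chi(v):=\max\{-\alpha,\min\{v,\alpha\}\}$ and
$\psi(\nu):=\int\chi(v)\,\nu(dx\,dv)$, and set
\[
l(t,x,v,\nu):=\frac1c\big[G(v)-\psi(\nu)\phi(v)-\alpha(2t-1)v\big].
\]
Since $\psi$ is 1-Lipschitz and $|\psi|\leq\alpha$, the hypotheses hold with
$c_1=1/c$. On $[-\frac12,\frac12]$ we have $G(v)=v^2/2$. The strictly convex
function $l(t,x,\cdot,\nu)$ is therefore minimized exactly at
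$v=\psi(\nu)+\alpha(2t-1)$, which lies in that interval.

Suppose $\eta$ is an unrestricted equilibrium. The path from $0$ with the
continuous velocity $u(t):=\psi(\nu^\eta_t)+\alpha(2t-1)$ stays in $\Omega$,
so it is the only optimal path from $0$. Hence $\eta$ is the Dirac mass at
this path, and
\[
u(t)-\chi(u(t))=\alpha(2t-1),\qquad 0\leq t\leq1.
\]
This forces $u<-\alpha$ on $[0,\frac12)$ and $u>\alpha$ on $(\frac12,1]$,
which contradicts the continuity of $u$.
\end{proof}

\end{document}
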